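\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\x}{\mathbf{x}}
\newcommand{\n}{\mathbf{n}}

\title{Decision trees as memorizing machines:\\ how large must a fixed structure be to fit every sample?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision tree with $m$ leaves can fit any labeling of $m$ distinct examples, provided that its structure is chosen after the examples are seen. We ask how many leaves are needed when the structure is fixed first, and only the decision rules and the leaf labels may adapt. The answer is governed by ties in the feature values. We show that on $\ell$ real-valued features, a structure with $m^{1+o(1)}$ leaves can shatter every sample of $m$ examples if and only if $\ell=m^{o(1)}$. When the number of features is unrestricted, $\Omega(m^{1.582})$ leaves are necessary and $m^{1.729}$ are sufficient, with both exponents coming from the Riemann zeta function. Finally, we show that allowing errors does not remove the polynomial overhead: for some $c>0$, every structure with at most $m^{1+c}$ leaves has a sample of $m$ examples on which its best training error is $\frac12-o(1)$.
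\end{abstract}

\section{Introduction}

Decision trees are usually grown from the data, so that their structure reflects the sample. In several settings, however, the structure comes first. Some training methods fix the underlying graph and optimize only the rules and the labels \citep{norouzi2015,carreira2018}. Likewise, the generalization theory of \citet{leboeuf2020} attaches one hypothesis class to each structure.

That theory measures a structure on its most favorable sample. For instance, the proof of its Theorem~9 shows that any structure with $m$ leaves realizes all partitions of $m$ examples, as soon as one feature takes $m$ distinct values. Ties between feature values can only remove partitions, so they are rightly set aside when bounding a growth function.

On the least favorable sample, ties matter a great deal, and they are unavoidable with binary features, counts or quantized measurements. A decision list of any length fails on the four points of the XOR problem. The complete tree of height $h$ has $2^h$ leaves, yet it fails on the $2h+2$ unit vectors of $\mathbb{R}^{2h+2}$ when half of them are labeled positively, because each rule detaches at most one vector from the others. This raises a question that does not appear to have been studied: \emph{is there a single structure, with not many more than $m$ leaves, that can fit every sample of $m$ examples?}

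We show that the answer depends on the number $\ell$ of features, and we locate the transition. We first build samples on which every consistent tree is forced to contain a prescribed pattern. They show that $\Omega(m\min\{\ell,m\}^{0.582})$ leaves are necessary. We then construct two structures that realize every partition of every sample. The first has at most $m^{1.729}$ leaves, whatever the number of features. The second has at most $m^{1+\epsilon}(\ell+1)^{C}$ leaves, where $\epsilon>0$ is arbitrary and $C$ depends only on $\epsilon$. Hence, nearly linear size is possible exactly when $\ell=m^{o(1)}$. Finally, we prove that a structure that is only slightly superlinear can be made to perform hardly better than chance on its own training sample.

\section{Related Work}

The VC dimension of a tree structure is the size of the largest sample that it shatters. \citet{yildiz2015} gave recursive lower bounds on this quantity. \citet{leboeuf2020} determined it for stumps on real-valued features, complementing a result of \citet{gey2018}, and bounded it by $O(N\log(N\ell))$ for structures with $N$ nodes. They later treated categorical features \citep{leboeuf2022}. These works ask for \emph{one} shattered sample.

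Asking that \emph{every} sample of a given size be shattered leads to the testing dimension of \citet{romanik1992}. For neural networks, this is the classical memorization problem, often studied for points in general position \citep{baum1988,sontag1997}. In that setting linear size is enough: one fixed ReLU architecture with $2m+\ell$ weights fits every sample of $m$ examples \citep{zhang2017}.

The closest work to ours concerns \emph{universal trees}, which contain every binary tree with $m$ leaves as a topological minor. \citet{hrubes2010} gave a construction of polynomial size. \citet{gawrychowski2017} proved that the optimal size is $\Omega(m^{1.728})$ and $O(m^{1.894})$, and \citet{clifton2023} computed it for $m\le 11$. A universal tree fits every sample of $m$ examples, so the upper bound $O(m^{1.894})$ applies to our problem. The lower bound does not. A sample can be fitted by many trees of different shapes, and our structure only has to contain one of them.

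Our results improve the upper bound inherited from universal trees, provide a polynomially superlinear lower bound, and identify the role of the number of features. We borrow two devices from the literature on universal trees, a counting argument (Lemma~\ref{lem:comb}) and a dyadic arrangement of subtrees along a path (Appendix~\ref{app:few}).

\section{Definitions and notation}

A \emph{sample} $S$ is a finite set of distinct examples $\x\in\mathbb{R}^\ell$, and $x^i$ denotes the $i$-th feature of $\x$. We write $[n]=\{1,\dots,n\}$.

A \emph{structure} is a finite rooted tree in which each vertex is either a \emph{leaf} or a \emph{node} with two children. Following \citet{leboeuf2020}, a decision tree is obtained by giving a label to each leaf and a rule to each node. A rule compares one feature with a threshold, and either outcome may be sent to either child. We use the letter $T$ both for a structure and for the class of decision trees built on it, and $L_T$ is its number of leaves.

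A rule \emph{splits} a set of examples if it sends some of them to each child. A node can always forward a whole sample to the child of our choice, by using a threshold below all feature values. We call this a \emph{trivial rule}. A set of examples \emph{reaches} a vertex if all of them pass through it.

\begin{definition}[Shattering and separating]
A structure $T$ \emph{shatters} $S$ if every binary labeling of $S$ is realized by some $t\in T$. It \emph{separates} $S$ if some $t\in T$ sends the examples of $S$ to pairwise distinct leaves.
\end{definition}

A structure that separates $S$ realizes every partition of $S$, into any number of parts. In particular, it shatters $S$.

\begin{definition}[Memorizing size]
The \emph{memorizing size} $L^*(m,\ell)$ is the least number of leaves of a structure that shatters every sample of at most $m$ examples in $\mathbb{R}^\ell$.
\end{definition}

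Collinear examples with alternating labels show that $L^*(m,\ell)\ge m$. Our lower bounds are proved for shattering and our upper bounds for separating, so both hold for any number of classes.

\section{Combs as a framework}
\label{sec:combs}

To show that a structure is large, we need to know that the demands made by different samples cannot all be met by the same nodes. The following objects let us add up these demands.

\begin{definition}[Comb]
Consider a downward path from a vertex $v$ to a vertex $u_s$, possibly equal to $v$. Choose $s-1$ nodes of this path other than $u_s$, and let $u_1,\dots,u_{s-1}$ be their children that lie off the path. We call $(u_1,\dots,u_s)$ an \emph{$s$-comb below $v$}, and we call the $u_i$ its \emph{teeth}.
\end{definition}

Any nonempty subset of the teeth of a comb below $v$ is again a comb below $v$.

\begin{definition}[Upper set]
A set $V$ of vertices is an \emph{upper set} if it contains all ancestors of its members. We denote by $\lambda(V)$ the number of its \emph{lowest} vertices, which are those with no child in $V$. A \emph{fork} of $V$ is a node with both children in $V$. For $s\ge1$, we let $V^{(s)}$ be the set of vertices below which there is an $s$-comb with all teeth in $V$.
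\end{definition}

The sets $V=V^{(1)}\supseteq V^{(2)}\supseteq\cdots$ are all upper sets. Since $\lambda(V)$ is the largest number of members of $V$ none of which is an ancestor of another, $\lambda$ is monotone and subadditive on upper sets. Moreover, a nonempty upper set $V$ forms a rooted tree with $\lambda(V)$ leaves, so it has exactly $\lambda(V)-1$ forks.

The next lemma restates the counting argument of \citet[Lemma~4]{gawrychowski2017} in the form that we need.

\begin{lemma}[Comb decomposition]
\label{lem:comb}
For every nonempty upper set $V$, we have $\sum_{s\ge2}\lambda(V^{(s)})=\lambda(V)-1$.
\end{lemma}
\begin{proof}
For $v\in V$, let $h(v)$ be the largest number of forks on a downward path from $v$ to a lowest vertex of $V$. Then $v\in V^{(s)}$ iff $h(v)\ge s-1$. The value $h(v)$ is the maximum of $h$ over the children of $v$ in $V$ (or $0$ if there are none), plus one if $v$ is a fork. Hence, for $s\ge2$, the lowest vertices of $V^{(s)}$ are exactly the forks with $h(v)=s-1$. The sum therefore counts each fork once.
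\end{proof}

The lemma can be iterated. A \emph{word} is a finite sequence $w=(s_1,\dots,s_k)$ of integers $s_i\ge2$. For the empty word, let $V_\varnothing$ be the set of all vertices of $T$, and define recursively $V_{(s,w)}=(V_w)^{(s)}$. Thus, $V_w$ is the set of vertices below which one finds an $s_1$-comb of $s_2$-combs, and so on. Lemma~\ref{lem:comb} gives
\begin{equation}\label{eq:words}
\lambda(V_\varnothing)=L_T \qquad\text{and}\qquad \lambda(V_w)\ge\sum_{s\ge2}\lambda(V_{(s,w)}).
\end{equation}

\section{Analysis of fixed structures}

We begin with the lower bound on the memorizing size. We then give two upper bounds, from which we deduce when nearly linear size is possible. Last, we turn to trees that are allowed to make errors.

\subsection{The cost of ties}

\begin{theorem}[Lower bound on the memorizing size]
\label{thm:lower}
Let $\sigma=1.582\ldots$ be the solution of $\sum_{n\ge3}n^{-\sigma}=1$, that is, of $\zeta(\sigma)=2+2^{-\sigma}$. There is a constant $c_0>0$ such that, for all $m,\ell\ge1$,
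\[
L^*(m,\ell)\ge c_0\, m\,\min\{\ell,m\}^{\sigma-1}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its main step is to force a given word by means of a small sample. The obvious attempt is to arrange the examples in nested blocks, with one indicator feature per block. This fails, because features meant for the bottom of the tree are also available at the root, and a decision list can remove the examples one at a time. We use features that alternate between $0$ and $1$ along a chain of nested blocks. The first rule that cuts into a block then detaches all of it but at most one sub-block. Forcing an $s$-comb thus costs $s+1$ blocks, which is why the sum defining $\sigma$ starts at $3$.

\subsection{Structures that separate every sample}

Let $K_1$ be a leaf. For $m\ge2$, let $K_m$ consist of a path of $m-1$ nodes ending in a leaf, where the second subtree of the $i$-th node is a copy of $K_{\floor{m/(i+1)}}$. Its number of leaves satisfies
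\begin{equation}\label{eq:kalmar}
\kappa(m)=1+\sum_{s=2}^m\kappa(\floor{m/s}).
\end{equation}
This is the total number of ordered factorizations of the integers up to $m$, a function studied by \citet{kalmar1931}.

\begin{theorem}[Upper bound for any number of features]
\label{thm:kalmar}
Let $\rho=1.728\ldots$ be the solution of $\sum_{n\ge2}n^{-\rho}=1$, that is, of $\zeta(\rho)=2$. For every $\ell$, the structure $K_m$ separates every sample of at most $m$ examples in $\mathbb{R}^\ell$, and
\[
L^*(m,\ell)\le\kappa(m)\le m^\rho.
\]
\end{theorem}

The proof, given in Appendix~\ref{app:kalmar}, shows that the tree obtained by always taking the most balanced split fits inside $K_m$.

\medskip
\noindent\textbf{Remark } The recursion~\eqref{eq:kalmar} appears in the work of \citet{gawrychowski2017} as a \emph{lower} bound for universal trees. It is not always attained there: $\kappa(11)=20$, whereas a universal tree needs $21$ leaves \citep{clifton2023}. Samples are easier to accommodate than shapes because a rule that splits a subset was already available on the whole sample. This lets us detach the parts in decreasing order of size.

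\medskip
With very few features, a classical argument does better. If $m$ examples form ordered groups of sizes $m_1,m_2,\dots$, threshold rules can isolate the $j$-th group at depth at most $\log_2(m/m_j)+2$ \citep{gilbert1959}. Doing so for each feature in turn isolates every example at depth at most $\log_2m+2\ell$, so that $L^*(m,\ell)\le4^\ell m$. This bound is $m^{1+o(1)}$ only when $\ell=o(\log m)$. The next theorem replaces the exponential dependence on $\ell$ by a polynomial one.

\begin{theorem}[Upper bound in terms of the number of features]
\label{thm:few}
For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $m,\ell\ge1$, some structure with at most $m^{1+\epsilon}(\ell+1)^{C_\epsilon}$ leaves separates every sample of at most $m$ examples in $\mathbb{R}^\ell$.
\end{theorem}

The proof is in Appendix~\ref{app:few}. A fixed structure wastes leaves when it cannot anticipate the proportions of the coming splits. We reweight the examples so as to maximize their entropy plus a multiple of the logarithm of the total Gini impurity of the features. Under these weights, one can keep splitting in nearly the same proportion until the problem has shrunk by a large factor.

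We can now answer the question of the introduction.

\begin{corollary}[Threshold for nearly linear size]
\label{cor:threshold}
Let $\ell=\ell(m)$ be any sequence of positive integers. Then $L^*(m,\ell)=m^{1+o(1)}$ if and only if $\ell=m^{o(1)}$.
\end{corollary}
\begin{proof}
If $\ell=m^{o(1)}$, Theorem~\ref{thm:few} gives $m\le L^*(m,\ell)\le m^{1+\epsilon+o(1)}$ for every $\epsilon>0$. Otherwise, there is $\gamma\in(0,1]$ such that $\ell\ge m^\gamma$ for infinitely many $m$. For these, Theorem~\ref{thm:lower} gives $L^*(m,\ell)\ge c_0m^{1+\gamma(\sigma-1)}$.
\end{proof}

\subsection{Extension to trees that make errors}

Theorem~\ref{thm:lower} leaves open the possibility that a structure of linear size fits all but a few examples of every sample. This is far from true.

\begin{theorem}[Lower bound for approximate fitting]
\label{thm:robust}
There is a constant $c>0$ such that the following holds for all large enough $m$. For every structure $T$ with $L_T\le m^{1+c}$, there is a sample $S$ of $m$ examples, with fewer than $m$ binary features, such that
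\begin{enumerate}[label=(\roman*)]
\item every $t\in T$ sends the examples of $S$ to at most $m^{1-3c}$ distinct leaves;
\item for some binary labeling of $S$, every $t\in T$ misclassifies at least $(\frac12-m^{-c})m$ examples.
\end{enumerate}
\end{theorem}

The proof, given in Appendix~\ref{app:robust}, combines the samples of Theorem~\ref{thm:lower} with a Hardy-type inequality for combs. It yields a very small constant, below $10^{-6}$, which we have not tried to optimize. Under the uniform distribution on this labeled sample, some tree with $m$ leaves has zero risk, while every tree of the structure $T$ has risk at least $\frac12-o(1)$.

\section{Conclusion}

We have measured tree structures on their least favorable sample. A structure with $L$ leaves always has VC dimension at least $L$. With unrestricted features, however, it fails on some sample of $O(L^{0.632})$ examples, while a well-chosen structure shatters all samples of at most $L^{0.578}$ examples. Fixing the structure in advance costs a subpolynomial factor exactly when the number of features is subpolynomial in the sample size.

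We have not determined the exact order of $L^*(m,m)$, which lies between $m^{\sigma}$ and $m^{\rho}$ up to constants. The constants $C_\epsilon$ and $c$ of Theorems~\ref{thm:few} and~\ref{thm:robust} are also likely to be far from optimal.

\section*{Broader Impact}

This work is theoretical. It identifies a limitation of methods that train a tree on a predetermined structure. The samples that exhibit it are built for that purpose, and we make no claim about how often it arises on real data.

\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

The proof has three parts: 1) the construction of the samples, 2) the combs that they force, and 3) the resulting count of leaves.

\subsection{Nested samples}
\label{app:nested}

Our construction is in the spirit of the recursive classes that \citet{bendavid1995} use against a learner who chooses the order of the queries.

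Let $\n=(n_1,\dots,n_d)$ be a tuple of integers $n_i\ge2$, and let $X_\n=[n_1]\times\dots\times[n_d]$. For each $z\in X_\n$, define the binary feature
\[
f_z(x)=(\text{length of the longest common prefix of $x$ and $z$}) \bmod 2 .
\]
These features distinguish the elements of $X_\n$. Indeed, if the longest common prefix of $x\ne y$ has length $j$, choose $z$ whose longest common prefix with $x$ has length $j+1$. Then $f_z(x)\ne f_z(y)$. We may therefore regard $X_\n$ as a sample of $\abs{X_\n}$ examples with $\abs{X_\n}$ features.

A \emph{block of depth $j$} is the set of examples with a given prefix of length $j$. If $j<d$, it is the union of $n_{j+1}$ blocks of depth $j+1$, called its \emph{sub-blocks}. For a block $B$ of depth $j$, two facts follow from the definition of $f_z$.
\begin{enumerate}[label=(F\arabic*)]
\item If $z\notin B$, then $f_z$ is constant on $B$.
\item Suppose $z$ lies in the sub-block $B'$ of $B$. Let $B''$ be the sub-block of $B'$ that contains $z$, with $B''=\varnothing$ if $B'=\{z\}$. Then $f_z$ equals $j \bmod 2$ on $B\setminus B'$, and $(j+1)\bmod 2$ on $B'\setminus B''$.
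\end{enumerate}

\begin{lemma}[Peeling]
\label{lem:peel}
Fix a decision tree, and let $B_1,\dots,B_r$ be distinct sub-blocks of one block, all of which reach a vertex $v$. After renumbering them, there is a $p$-comb $(u_1,\dots,u_p)$ below $v$, with $1\le p\le r$, such that
\begin{enumerate}[label=(\alph*)]
\item for $i<p$, the set $B_i\setminus B_i'$ reaches $u_i$, where $B_i'$ is a sub-block of $B_i$ (or is empty if $\abs{B_i}=1$);
\item $B_p\cup\dots\cup B_r$ reaches $u_p$;
\item $p=r$ or $u_p$ is a leaf.
\end{enumerate}
\end{lemma}
\begin{proof}
Declare all $r$ blocks \emph{intact} and walk down from $v$, keeping the property that the intact blocks reach the current vertex. Stop at a leaf, or when only one intact block is left.

If the current rule does not split the union of the intact blocks, follow that union. Otherwise, the rule separates the two values of a feature $f_z$, and (F1) and (F2) imply that $z$ lies in an intact block $B_i$. Let $B_i'$ be its sub-block containing $z$, if it has one. By (F2), the set $B_i\setminus B_i'$ goes to one child and all other intact blocks go to the other child. Record the first child as a tooth, declare $B_i$ no longer intact, and move to the second child. The vertex at which the walk stops is the last tooth.
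\end{proof}

\subsection{Forcing a word}

For a word $w=(s_1,\dots,s_k)$, let $P(w)=\prod_i(s_i+1)$. Let $Z_w$ be the sample $X_\n$ with
\[
\n=(2,\,s_1+1,\dots,s_k+1,\,2),
\]
where each example is labeled by its last coordinate. It has $4P(w)$ examples and as many features. Every block of depth at most $k+1$ contains both labels.

\begin{lemma}
\label{lem:force}
If $t\in T$ classifies $Z_w$ correctly, then the first node of $t$ that splits $Z_w$ is a fork of $V_w$.
\end{lemma}
\begin{proof}
We prove the following claim by downward induction on $j\in[k+1]$: if all sub-blocks of a block of depth $j$, except at most one, reach a vertex $v$, then $v\in V_{(s_j,\dots,s_k)}$.

For $j=k+1$ the word is empty, and there is nothing to prove. For $j\le k$, the block has $s_j+1$ sub-blocks, so we may apply Lemma~\ref{lem:peel} with $r=s_j$. The block $B_p$ contains both labels, so $u_p$ is not a leaf, and $p=s_j$. Each tooth is reached by all but at most one of the sub-blocks of a block of depth $j+1$. By induction, all $s_j$ teeth belong to $V_{(s_{j+1},\dots,s_k)}$, which proves the claim.

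Since $Z_w$ contains both labels, there is a first node that splits it. By (F2), one of its children is reached by a whole block of depth $1$, and the other by a block of depth $1$ minus one sub-block. The claim with $j=1$ puts both children in $V_w$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}
Let $T$ shatter every sample of at most $m$ examples in $\mathbb{R}^\ell$, and let $x=\min\{\ell,m\}/4$. We may assume $x\ge1$, since otherwise the bound $L_T\ge m$ is enough.

Let $w$ be a word with $P(w)\le x$. Add zero features to $Z_w$ so that it lies in $\{0,1\}^\ell$. Form a labeled sample from $N=\floor{m/(4P(w))}$ copies of $Z_w$, where the $j$-th copy is translated by $2j$ in every feature. Some $t\in T$ classifies this sample correctly. Lemma~\ref{lem:force} applies to each copy, after translating the thresholds, and gives a fork of $V_w$ whose rule splits that copy. A rule can split the $j$-th copy only if its threshold lies in $[2j,2j+1]$, so these $N$ forks are distinct. Hence
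\begin{equation}\label{eq:base}
\lambda(V_w)\ge N+1\ge\frac{m}{4x}.
\end{equation}

Choose $y_0$ such that $\sum_{3\le n\le y_0}1/n\ge4$, and let $a=1/(y_0^\sigma+y_0)$. We show that every word $w$ with $y=x/P(w)\ge1$ satisfies
\begin{equation}\label{eq:count}
\lambda(V_w)\ge\frac{am}{4x}\,(y^\sigma+y).
\end{equation}
For $y\le y_0$, this follows from~\eqref{eq:base}. For $y>y_0$, we use induction on $\floor{y}$. Since $P((s,w))=(s+1)P(w)$, Equation~\eqref{eq:words} gives
\[
\lambda(V_w)\ge\frac{am}{4x}\sum_{3\le n\le y}\left(\frac{y^\sigma}{n^\sigma}+\frac yn\right)
\ge\frac{am}{4x}\left(y^\sigma-\sum_{n>y}\frac{y^\sigma}{n^\sigma}+4y\right),
\]
where we used $\sum_{n\ge3}n^{-\sigma}=1$. The remaining sum is at most $1+y/(\sigma-1)\le3y$, which proves~\eqref{eq:count}. For the empty word, we obtain $L_T\ge\frac a4\,m\,x^{\sigma-1}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:kalmar}}
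\label{app:kalmar}

We use the classical strategy of taking the most balanced split \citep{garey1974}.

\begin{proof}
We argue by induction on $m$, the case $m=1$ being clear. For a set $R$ of examples, let $b(R)$ be the maximum, over all rules, of the number of examples of $R$ on the smaller side. We have $b(R)\ge1$ when $\abs{R}\ge2$, and $b(R')\le b(R)$ when $R'\subseteq R$.

Let $R_0$ be a sample of at most $m$ examples. As long as $\abs{R_{i-1}}\ge2$, split $R_{i-1}$ with a rule that attains $b(R_{i-1})$, and call $A_i$ the smaller side and $R_i$ the other side. Then
\[
\abs{A_1}\ge\dots\ge\abs{A_i}\ge 1\qquad\text{and}\qquad\abs{R_i}\ge\abs{A_i}.
\]
The $i+1$ sets $A_1,\dots,A_i,R_i$ are disjoint, so $\abs{A_i}\le\floor{m/(i+1)}$, and there are at most $m-1$ steps. Place the $i$-th rule at the $i$-th node of the path of $K_m$, and send $A_i$ to the copy of $K_{\floor{m/(i+1)}}$, which separates it by induction. Trivial rules carry the one remaining example to the final leaf.

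The bound $\kappa(m)\le m^\rho$ also follows by induction. For $m\ge2$, since $\rho<2$, we have $\sum_{s>m}(m/s)^\rho\ge\sum_{s>m}(m/s)^2\ge m^2/(m+1)\ge1$. Equation~\eqref{eq:kalmar} then yields
\[
\kappa(m)\le1+\sum_{s=2}^m(m/s)^\rho\le\sum_{s\ge2}(m/s)^\rho=m^\rho. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:few}}
\label{app:few}

We first define a weighted notion of the size of a sample. We then build a structure for all samples of a given weighted size.

\subsection{The weighted size of a sample}

Fix a parameter $q>0$. For a probability distribution $\pi$ on a sample, let $H(\pi)$ be its entropy in nats. Let $\mu(\pi)$ be the finitely supported vector with coordinates $\mu_{i,a}=\pi(x^i=a)$, for $i\in[\ell]$ and $a\in\mathbb{R}$. Define
\[
G(\pi)=1+\sum_{i=1}^\ell\Big(1-\sum_a\mu_{i,a}^2\Big)=1+\ell-\norm{\mu(\pi)}^2 .
\]
Each feature contributes its Gini impurity, which lies in $[0,1]$ and vanishes if the feature is constant. The \emph{weighted size} of a nonempty sample $S$ is
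\[
F(S)=\max_\pi\; e^{H(\pi)}G(\pi)^q,
\]
where $\pi$ ranges over the distributions on $S$. We fix a maximizer $\pi_S$ and we set $F(\varnothing)=0$. Since $1\le G\le\ell+1$, we have
\begin{equation}\label{eq:Fsize}
\abs{S}\le F(S)\le\abs{S}(\ell+1)^q .
\end{equation}

The next lemma says that the weighted size of a subset drops sharply if the distributions of the features change. It combines the Pythagorean inequality of \citet{csiszar1975} with the kind of progress measure that \citet{badoiu2003} use for enclosing balls.

\begin{lemma}
\label{lem:weight}
For all nonempty $S'\subseteq S$,
\[
F(S')\le F(S)\;\pi_S(S')\;\exp\left(-\frac{q\norm{\mu(\pi_{S'})-\mu(\pi_S)}^2}{G(\pi_S)}\right).
\]
\end{lemma}
\begin{proof}
Write $\pi,H,G,\mu$ for the quantities attached to $S$, and add primes for $S'$. The distribution $\pi$ has full support on $S$. Otherwise, moving a small mass $\tau$ to an example of mass zero would increase the entropy by order $\tau\ln(1/\tau)$ and change $\ln G$ by only $O(\tau)$.

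We can therefore differentiate along $(1-\tau)\pi+\tau\pi'$ at $\tau=0$. The derivative of the entropy is $H'-H+\mathrm{KL}(\pi'\|\pi)$. The derivative of $G$ is $-2\langle\mu,\mu'-\mu\rangle=G'-G+\norm{\mu'-\mu}^2$. By the optimality of $\pi$,
\[
H'-H+\mathrm{KL}(\pi'\|\pi)+q\left(\frac{G'}{G}-1\right)+\frac{q\norm{\mu'-\mu}^2}{G}\le0 .
\]
It remains to use $G'/G-1\ge\ln(G'/G)$ and $\mathrm{KL}(\pi'\|\pi)\ge-\ln\pi(S')$, and to exponentiate.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}
We may assume $\epsilon\le1$. Let $\alpha=1+\epsilon$ and $\beta=1+\epsilon/2$. Choose the following quantities in order, so that all of them depend only on $\epsilon$:
\begin{itemize}
\item $\eta\in(0,\frac14]$ such that $8\eta^\epsilon/(1-2^{-\epsilon})\le\frac13$;
\item $\delta>0$ such that $(p+2\delta)^\beta+(1-p+2\delta)^\beta\le1$ for all $p\in[\eta,1-\eta]$, which exists by compactness because $\beta>1$;
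\item a finite set $\Gamma\subset[\eta,1-\eta]$ such that every point of this interval is within $\delta$ of $\Gamma$;
\item $D\ge2$ such that $\abs{\Gamma}D^{-\epsilon/2}\le\frac13$;
\item $q=2\abs{\Gamma}\delta^{-2}\ln(D/\eta)$.
\end{itemize}
We claim that for every real $x\ge1$, there is a structure $U(x)$ with at most $x^\alpha$ leaves that separates every sample $S$ with $F(S)\le x$. By~\eqref{eq:Fsize}, taking $x=m(\ell+1)^q$ then proves the theorem with $C_\epsilon=2q$.

For $x<3$, such a sample has at most $\floor{x}\le2$ examples, and a leaf or a stump suffices. For $x\ge3$, we use induction on $\floor{x}$, invoking $U(y)$ only for $y\le x/2$. The structure has two parts.

\medskip
\noindent\textbf{Step 1: removing the very unbalanced splits.}
For every integer $h\ge0$ with $2^h\le\eta x$ and every multiple of $2^h$ in $[0,x)$, create a \emph{slot} positioned at that multiple and holding a copy of $U(2^{h+1})$. Attach the slots along a path starting at the root, in order of position, with ties broken arbitrarily. This is a variant of the dyadic arrangement of \citet{hrubes2010}. The total number of leaves in the slots is at most
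\[
\sum_{h:\,2^h\le\eta x}\frac{2x}{2^h}\,2^{(h+1)\alpha}\le\frac{8x(\eta x)^\epsilon}{1-2^{-\epsilon}}\le\frac{x^\alpha}{3}.
\]

Let $R_0=S$. As long as some rule splits $R_{j-1}$ into sets $A_j$ and $R_j$ with $\pi_{R_{j-1}}(A_j)<\eta$, apply it. By Lemma~\ref{lem:weight}, we have $F(A_j)+F(R_j)\le F(R_{j-1})$ and $1\le F(A_j)\le\eta x$. We can thus lay out consecutive disjoint half-open intervals of lengths $F(A_1),F(A_2),\dots$ inside $[0,x)$. If $2^h\le F(A_j)<2^{h+1}$, the $j$-th interval contains a multiple of $2^h$, and the corresponding slot separates $A_j$. These slots appear along the path in the required order, and we put trivial rules at the other nodes of the path.

The set $R$ that arrives at the end of the path satisfies $F(R)\le x$. Moreover, every rule that splits $R$ leaves $\pi_R$-mass at least $\eta$ on each side.

\medskip
\noindent\textbf{Step 2: splitting in a fixed proportion.}
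At the end of the path, use trivial rules to choose among $\abs{\Gamma}+1$ branches. One branch is a single leaf, which handles the case $\abs{R}=1$. For each $p\in\Gamma$, there is a branch $Q_p$ whose vertices carry \emph{capacities}. Its root has capacity $x$. A vertex of capacity $y>x/D$ has two children, with capacities $(p+2\delta)y$ and $(1-p+2\delta)y$. A vertex of capacity $y\le x/D$ is \emph{terminal}. Both factors are less than $1$, so $Q_p$ is finite.

We replace each terminal vertex of capacity $y\ge1$ by $U(y)$. The other terminal vertices will receive no example, so we can delete them afterwards, each time replacing the parent by the sibling. By the choice of $\delta$, the terminal capacities satisfy $\sum y^\beta\le x^\beta$. Hence $Q_p$ has at most $\sum y^\alpha\le x^\alpha D^{-\epsilon/2}$ leaves. Altogether, $U(x)$ has at most $x^\alpha/3+x^\alpha/3+1\le x^\alpha$ leaves.

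It remains to separate $R$ when $\abs{R}\ge2$. Let $n\ge1$ be the number of features that are not constant on $R$, so that $G(\pi_R)\le2n$. For each such feature $i$, let $a_i$ be its least value on $R$. On $R$ and on its subsets, the test $x^i=a_i$ is a threshold rule. By Step~1, $\pi_R(x^i=a_i)\in[\eta,1-\eta]$. Consequently, there are $p\in\Gamma$ and a set $I$ of at least $n/\abs{\Gamma}$ features such that
\[
\abs{\pi_R(x^i=a_i)-p}\le\delta\qquad\text{for all } i\in I.
\]

We send $R$ to $Q_p$ and choose the rules so that the set $S'$ arriving at a vertex of capacity $y$ always satisfies $F(S')\le y$. This holds at the root of $Q_p$. Suppose that it holds at a nonterminal vertex. If $F(S')\le\eta y$, a trivial rule preserves it, as both children have capacity at least $\eta y$. Otherwise, $F(S')>\eta x/D\ge(\eta/D)F(R)$, and Lemma~\ref{lem:weight} applied to $S'\subseteq R$ gives
\[
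\norm{\mu(\pi_{S'})-\mu(\pi_R)}^2\le\frac{2n}{q}\ln\frac D\eta=\frac{\delta^2n}{\abs{\Gamma}}\le\delta^2\abs{I}.
\]
Thus, for some $i\in I$, the coordinate $(i,a_i)$ has moved by at most $\delta$, and $\abs{\pi_{S'}(x^i=a_i)-p}\le2\delta$. We use the test $x^i=a_i$. By Lemma~\ref{lem:weight}, the two sides have weighted sizes at most $(p+2\delta)y$ and $(1-p+2\delta)y$, as required.

Finally, the set arriving at a terminal vertex of capacity $y$ is empty if $y<1$, by~\eqref{eq:Fsize}, and is separated by $U(y)$ otherwise.
\end{proof}

\section{Proof of Theorem~\ref{thm:robust}}
\label{app:robust}

Fix a structure $T$. We first show that $T$ cannot be well suited to combs of many different lengths at once. We then apply this to nested samples with random block sizes.

\subsection{A Hardy-type inequality for combs}

Call a nonnegative function $e$ on the vertices of $T$ \emph{increasing} if its value at a node is at least its value at each child. The sets $\{e\ge\tau\}$ are then upper sets, and we define
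\[
\Phi(e)=\int_0^\infty4\tau^3\,\lambda(\{e\ge\tau\})\,d\tau .
\]
We have $\Phi(1)=L_T$, $\Phi(e)\ge e(\mathrm{root})^4$, and $\Phi(ae)=a^4\Phi(e)$ for $a>0$. If $e\le e_1+e_2$, then $\{e\ge\tau\}\subseteq\{e_1\ge\tau/2\}\cup\{e_2\ge\tau/2\}$. For increasing functions, this gives
\begin{equation}\label{eq:quasi}
\Phi(e)\le16\,\Phi(e_1)+16\,\Phi(e_2).
\end{equation}
Let $M_re(v)$ be the maximum of $e(u_1)+\dots+e(u_p)$ over all $p$-combs below $v$ with $p\le r$. The function $M_re$ is increasing.

\begin{lemma}
\label{lem:hardy}
For every increasing function $e$, we have $\sum_{r\in\{1,2,4,\dots\}}r^{-3}\,\Phi(M_re)\le1536\,\Phi(e)$.
\end{lemma}
\begin{proof}
In this proof, $i$ and $r$ range over the powers of $2$. Suppose that $M_re(v)\ge\tau>0$. Let $a_1\ge\dots\ge a_r$ be the values of $e$ on the teeth of an optimal comb, padded with zeros. Grouping the indices from $i$ to $2i-1$ gives $\tau\le\sum_{i\le r}ia_i$. Since $\sum_{i\le r}\sqrt{i/r}<4$, some $i\le r$ satisfies $a_i\ge\tau/(4\sqrt{ir})$. The $i$ teeth with the largest values form an $i$-comb, and therefore
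\[
\{M_re\ge\tau\}\subseteq\bigcup_{i\le r}\big\{e\ge\tau/(4\sqrt{ir})\big\}^{(i)} .
\]
Let $I_i=\int_0^\infty4\tau^3\lambda(\{e\ge\tau\}^{(i)})\,d\tau$. A change of variables gives $\Phi(M_re)\le256\,r^2\sum_{i\le r}i^2I_i$, so that
\[
\sum_rr^{-3}\,\Phi(M_re)\le256\sum_ii^2I_i\sum_{r\ge i}\frac1r=512\sum_i iI_i .
\]
For any upper set $V$, the number $\lambda(V^{(s)})$ is nonincreasing in the integer $s$. Hence $i\lambda(V^{(i)})\le2\sum_{i/2<s\le i}\lambda(V^{(s)})$ for $i\ge2$, and Lemma~\ref{lem:comb} yields $\sum_ii\lambda(V^{(i)})\le3\lambda(V)$. Integrating gives $\sum_iiI_i\le3\Phi(e)$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}
\textbf{Step 1: a recursion for the number of occupied leaves.}
Recall the samples $X_\n$ of Appendix~\ref{app:nested}. Let $e_\n(v)$ be the largest number of leaves that $X_\n$ can occupy when it is fed to the subtree rooted at $v$, over all choices of rules. Trivial rules show that $e_\n$ is increasing. For the empty tuple, $X_\n$ is a single example and $e_\n=1$.

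Let $B$ be a block of depth $j$ in $X_\n$, identified with $X_{(n_{j+1},\dots,n_d)}$. On $B$, each feature of $X_\n$ is a constant, a feature of this smaller sample, or the complement of one. Hence, any subset of $B$ that reaches a vertex $u$ occupies at most $e_{(n_{j+1},\dots,n_d)}(u)$ leaves.

Write $\n'$ and $\n''$ for the tuple $\n$ without its first entry and without its first two entries. Apply Lemma~\ref{lem:peel} to the $n_1$ blocks of depth $1$. For $i<p$, the set $B_i\setminus B_i'$ occupies at most $e_{\n'}(u_i)$ leaves, and $B_i'$ occupies at most $e_{\n''}(v)$ leaves. The set $B_p\cup\dots\cup B_{n_1}$ occupies at most $e_{\n'}(u_p)$ leaves, because it is a single block or $u_p$ is a leaf. Therefore
\begin{equation}\label{eq:erec}
e_\n\le M_{n_1}e_{\n'}+n_1e_{\n''},
\end{equation}
where the last term is absent if $d=1$.

\medskip
\noindent\textbf{Step 2: averaging over the block sizes.}
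Let $J=2^{16}$ and $A=\{2^J,2^{J+1},\dots,2^{2J}\}$, and define
\[
Y_d=\sum_{\n\in A^d}\frac{\Phi(e_\n)}{\abs{X_\n}^3}.
\]
We have $Y_0=L_T$, and Lemma~\ref{lem:hardy} gives $Y_1\le1536L_T$. For $d\ge2$, Equations~\eqref{eq:quasi} and~\eqref{eq:erec} and Lemma~\ref{lem:hardy} give
\[
Y_d\le16\cdot1536\,Y_{d-1}+16\Big(\sum_{n_1\in A}n_1\Big)\Big(\sum_{n_2\in A}n_2^{-3}\Big)Y_{d-2}\le24576\,Y_{d-1}+Y_{d-2},
\]
since $16\cdot2^{2J+1}\cdot2^{1-3J}\le1$. By induction, $Y_d\le2^{15d}L_T$.

If $\n$ is uniform in $A^d$, then $\log_2\abs{X_\n}$ has mean $3Jd/2$ and variance at most $J^2d/4$. By Chebyshev's inequality, at least half of the tuples, hence at least $2^{16d-1}$ of them, satisfy
\[
\big|\log_2\abs{X_\n}-3Jd/2\big|\le J\sqrt d .
\]
One of these tuples must have $\Phi(e_\n)\le2^{1-d}L_T\abs{X_\n}^3$.

\medskip
\noindent\textbf{Step 3: proof of (i).}
Let $d$ be the least integer such that $3Jd/2-J\sqrt d\ge\log_2m$, and let $c=1/(21J)$. Then $d=(14c+o(1))\log_2m$, and the tuple found in Step~2 satisfies $m\le\abs{X_\n}\le m^{1+o(1)}$. The $o(1)$ terms do not depend on $T$. If $L_T\le m^{1+c}$, we obtain
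\[
e_\n(\mathrm{root})^4\le\Phi(e_\n)\le m^{4-13c+o(1)},
\]
so that $e_\n(\mathrm{root})\le m^{1-3c}$ for large $m$. Let $S$ be any subset of $X_\n$ with $m$ examples. We keep at most $m-1$ of its features, by adding one at a time a feature that distinguishes two examples not yet distinguished. Removing examples and features cannot increase the number of leaves that can be occupied, which proves (i).

\medskip
\noindent\textbf{Step 4: proof of (ii).}
Let $E=m^{1-3c}$. After deleting its unoccupied leaves, any $t\in T$ agrees on $S$ with a tree having at most $2E-1$ vertices. Such a tree is described by listing its features and its leaf labels in preorder, visiting first the child for the value $0$. The list uses an alphabet of at most $m+1$ symbols. Hence, $T$ realizes at most $(m+1)^{2E}$ binary labelings of $S$.

Now label $S$ uniformly at random. By Hoeffding's inequality, a fixed classifier makes fewer than $(\frac12-m^{-c})m$ errors with probability at most $\exp(-2m^{1-2c})$. The probability that some $t\in T$ does so is therefore at most
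\[
\exp\big(2m^{1-3c}\ln(m+1)-2m^{1-2c}\big),
\]
which is less than $1$ for large $m$.
\end{proof}

\end{document}
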